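# Dynamic Pricing When Time and Price Are Confounded: Minimax Regret with Unknown Trends and Unknown Demand Curves

Claude

*Autonomous unpublished manuscript*

A firm posts one price, chosen from an interval, on several local markets for $T$ periods. Demand on each market is the product of an evolving market size and a demand curve, both unknown and nonparametric. The curves have smoothness $\alpha\ge2$ in price, the sizes have smoothness $\beta\ge1$ in time, revenue is strongly concave in price, and both factors may jump at $J$ unknown change-points. Because the optimal price drifts with the market sizes, the firm's sales record confounds the effect of price with the effect of time. We prove that, up to logarithmic factors, the minimax regret is
$$\sqrt{(J+1)T}+T^{\frac{3}{2\alpha+1}}+T^{\frac{2+\chi}{4+\chi}},\qquad \chi=\frac{\alpha}{(\alpha-1)\max\{\alpha,\beta\}}.$$
The last term is the cost of confounding.

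The rate is attained by a *Guess, Experiment and Audit (GEA)* algorithm. It spends randomized price experiments only on the simpler of the two unknown factors and learns the other from ordinary sales. It knows none of $\alpha$, $\beta$ and $J$. When market sizes are piecewise linear, an evolving marketplace has the $\sqrt T$ regret of a static one exactly when $\alpha\ge5/2$.

*Key words:* dynamic pricing, online learning, non-stationary demand, confounding, minimax regret, adaptation to smoothness

## 1. Introduction

Consider a device sold at one national price. Early in its life most customers come from affluent regions. Later, price-sensitive regions grow, and the firm gradually lowers the price. Sales rise, but the record does not say how much of the rise is due to the price cut and how much to market growth.

The firm can separate the two effects by randomizing its price, which costs revenue. Meanwhile, simply following the market moves the price over a far wider range than any affordable experiment. That variation is free, but it is confounded with time. How much is it worth, and how much experimentation is still needed?

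We study this question in the marketplace of Chen, Wen and Xie (henceforth CWX). Their local markets share one price, and each market's demand is a market size times a purchase probability. They observe that the optimal price then moves even when no customer's willingness-to-pay changes. They take a finite price menu and piecewise-linear sizes, and ask how the smoothness of market changes affects regret. We let the price be continuous and both factors be nonparametric, and we determine how regret depends on the smoothness of each.

### 1.1. Our Contributions

1. **The cost of confounding.** We prove the lower bound in the abstract (Theorem 1). Its last term comes from instances in which a change of the demand curve is cancelled exactly, along the baseline price path, by a change of the trend.

2. **An optimal way to combine experiments with drift.** The GEA algorithm matches the lower bound up to logarithmic factors (Theorem 2). Learning the curves by experiments alone gives the exponent $(2\alpha-1)/(4\alpha-3)$. Our bounds show that this can be improved if and only if $\beta>\alpha>2$.

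3. **Adaptation at logarithmic cost.** One policy, which knows only the horizon and the number of markets, attains the rate for all $\alpha\ge2$, $\beta\ge1$ and $J$. Change-points may be arbitrarily small and arbitrarily close together.

4. **Other environments.** We find the minimax rate for rough trends, $\beta<1$, without change-points (Theorem 3). All results carry over to a single market with an additive trend (Corollary 2).

In §2 we give the model, and in §3 the lower bounds. We present the algorithm in §4 and analyze it in §5. Extensions are in §6, and §7 concludes. Proofs are in the appendices.

### 1.2. Literature Review

Our work draws on three streams of research.

**Pricing with non-stationary demand.** Static pricing has regret of order $\sqrt T$ already in parametric models (Broder and Rusmevichientong 2012). Under a bounded variation budget the order is $T^{2/3}$, both for linear demand (Keskin and Zeevi 2017) and for strongly concave objectives (Besbes et al. 2015). Wang (2025) and Jiang and Zhao (2026) adapt to an unknown amount of change, and Yang et al. (2026) study nonparametric demand with one-point feedback. In den Boer (2015) the market level evolves, but the price response is known. For fixed $J$, variation-budget guarantees give $T^{2/3}$ in our model, and gradient tracking tuned to Lipschitz drift gives $T^{3/5}$. Our exponent is below $3/5$ whenever $\alpha>2$.

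The closest model is that of CWX, which differs from ours in three ways.

1. Their menu is finite and their revenue need not be concave. Our price is continuous, and we assume strong concavity.
2. They remove the trend by using many observations at one fixed price. With a continuously moving optimum, holding a price fixed is costly.
3. Their guarantee is $\tilde O(T^{2/3})$ when a trend changes slope. We do not use the matching lower bound that they state, which conflicts with the square-root bound of Manegueu et al. (2021) for piecewise-polynomial means.

**Learning from free variation.** Chai et al. (2026) learn a nonparametric demand link from the price variation created by diverse customer features. To our understanding, the exponent $\max\{1/2,3/(2\alpha+1)\}$ already arises there, and we claim no novelty for that expression. Our variation comes from a single path that is confounded with an unknown trend. The idea of using a small experiment to correct a confounded observational estimate appears in Kallus et al. (2018).

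**Adaptation in bandits.** Adapting to unknown smoothness is impossible in general for continuum-armed and contextual bandits (Locatelli and Carpentier 2018, Gur et al. 2022). For finitely many arms with rewards smooth in time (Jia et al. 2023), it is possible (Suk 2024). Our audits borrow random multiscale restarts from Auer et al. (2019) and Wei and Luo (2021), and they compare estimates across scales as in Lepski (1991). Our learner combines one-point gradients (Flaxman et al. 2005), the product update of Cesa-Bianchi et al. (2007), and weight sharing (Herbster and Warmuth 1998).

## 2. Model

There are $M\ge2$ local markets. In period $t\in\{1,\dots,T\}$ the firm posts a common price $p_t\in[0,1]$. Given the past and $p_t$, the sales $X_t^m$ are independent Bernoulli variables with means $S_t^m\theta_t^m(p_t)$. We call $S_t^m$ the market size and $\theta_t^m$ the demand curve. Expected revenue is
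$$g_t(p)=p\sum_{m=1}^M S_t^m\theta_t^m(p).$$

**Market environment.** At most $J<T$ change-points divide the horizon into *segments*. For $a>0$ and $d=\lceil a\rceil-1$, let $\|f\|_a$ be the largest of the sup norms of $f,\dots,f^{(d)}$ and the $(a-d)$-Hölder constant of $f^{(d)}$. Fix $\alpha\in[2,\infty)$, $\beta\in(0,\infty]$ and $L\ge20$.

**ASSUMPTION 1.**

(a) $S_t^m$ and $\theta_t^m(p)$ lie in $[1/L,1]$, and $\theta^m_t$ is nonincreasing.

(b) On each segment, $\theta_t^m=\theta^m$ and $S_t^m=S^m(t/T)$, where $\|\theta^m\|_\alpha\le L$ on $[0,1]$ and $\|S^m\|_\beta\le L$ on the rescaled segment. The case $\beta=\infty$ means that $S^m$ is linear with slope in $[-L,L]$.

(c) $g_t'(p)-g_t'(p')\ge(p'-p)/L$ for $p<p'$, and $g_t'(1)\le0$.

Functions on different segments are unrelated. Thus $\beta=\infty$ covers both the zeroth-order and the first-order changes of CWX.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $(\alpha,\beta,L,M)$, and $T$ exceeds such a constant. We write $\lambda=\log T$. The optimal price $p_t^*$ solves $g_t'(p_t^*)=0$, and
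$$|p-p_t^*|/L\le|g_t'(p)|\le C|p-p_t^*|,\qquad g_t(p_t^*)-g_t(p)\asymp(p-p_t^*)^2. \tag{1}$$
If $\beta\ge1$ and periods $t,u$ lie in one segment, then
$$|p_t^*-p_u^*|\le L\,|g_u'(p_t^*)-g_t'(p_t^*)|\le C|t-u|/T. \tag{2}$$

**The firm's information.** The firm knows $T$ and $M$ and observes each market's sales. Its policy $\pi$ may be randomized.

**Regret.** We measure performance by
$$\mathrm{Regret}^\pi(T)=\mathsf E\sum_{t=1}^T\big(g_t(p_t^*)-g_t(p_t)\big).$$

## 3. Lower Bounds on Regret

Let $\gamma=\max\{\alpha,\beta\}$ and $\chi=\alpha/((\alpha-1)\gamma)$, with $1/\infty=0$. Define
$$\Phi=\sqrt{(J+1)T}+T^{\frac3{2\alpha+1}}+T^{\frac{2+\chi}{4+\chi}}+T^{\frac1{2\beta+1}}.$$
The fourth term is negligible when $\beta\ge1$.

**THEOREM 1.** *For every policy, even one that knows $(\alpha,\beta,L,J)$, some instance satisfying Assumption 1 has $\mathrm{Regret}^\pi(T)\ge c\,\Phi$.*

The first term is the cost of starting afresh at change-points. The second is the cost of learning the slopes of the curves when the trends are known. The fourth is the cost of tracking the sizes when the curves are known.

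For the third term, take a baseline in which the optimal price $p^0(s)$, with $s=t/T$, sweeps an interval. Multiply one demand curve by $e^{h(p)}$ and the corresponding size by $e^{-h(p^0(s))}$. Sales along the baseline path are unchanged, but the optimal price moves by an amount of order $h'(p^0(s))$. The firm can detect $h$ only by leaving the path. Both smoothness constraints restrict $h$, and we choose the speed of the sweep to balance them. When $\beta>\alpha$, this speed tends to zero as $T$ grows.

## 4. Guess, Experiment and Audit (GEA) Algorithm

### 4.1. The GEA Algorithm

We first explain the rate. Suppose the firm wants to price within $\delta$ of the optimum, at a total cost of $T\delta^2$. It can afford random price perturbations of size $\delta$. These need $\delta^{-4}$ periods to measure one slope to accuracy $\delta$, so they can determine about $T\delta^4$ numbers during the season.

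Let $w=\delta^{1/(\alpha-1)}$, the width on which a demand curve is effectively a polynomial. The firm has two options.

1. **Guess the curves.** This takes about $1/w$ numbers. Given the curves, recent sales reveal the sizes.
2. **Guess the trends to accuracy $\delta w$.** This takes about $(\delta w)^{-1/\beta}$ numbers. Given the trends, the drift of the price across a width $w$ reveals the slopes of the curves, provided $Tw^3\delta^2\ge1$.

The cheaper option takes $\delta^{-\chi}$ numbers. Setting $T\delta^4=\delta^{-\chi}$ gives the third term of $\Phi$, and the proviso gives the second.

A *learner* uses experiments of size $\delta$ to choose among all such guesses. Since the right $\delta$ is unknown, GEA starts with the smallest one and audits it with short runs that use larger ones.

> **GEA Algorithm**
>
> Let $K=1+\lfloor\log_{16}T\rfloor$, $n=\lfloor T/K\rfloor$ and $\Lambda=\lambda^7$. Divide the first $nK$ periods into $n$ *cycles*, each with slots $0,\dots,K-1$. Post any price in the leftover periods.
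>
> A *level-$j$ learner* is Sub-algorithm 2 with $\delta=2^{-j}$. It starts with no data, acts only in slot $j$, and uses only its own sales. Its central price in cycle $r$ is denoted by $q_{j,r}$.
>
> Run phases $i=\lfloor\log_{16}n\rfloor,\dots,1,0$ in this order until the horizon ends. In phase $i$:
>
> 1. **(Schedule)** For each $j\le i$, divide the remaining cycles into consecutive *level-$j$ blocks* of $16^j$ cycles, the last possibly shorter. Activate each block independently with probability $4^{j-i}$. Run a new level-$j$ learner on each active block.
> 2. **(Exploit)** In unused slots of cycle $r$, post $q_{i,r}$.
> 3. **(Audit)** Start with $Z=0$. When an active level-$k$ block $b$ ends, do the following for each level $j>k$ that was active during $b$:
> $$Z\leftarrow Z+4^{i-k}\big(D_{j,b}-2\Lambda4^k\big)^+,\qquad D_{j,b}=\sum_{r\in b}(q_{j,r}-q_{k,r})^2.$$
> End the phase as soon as $Z>B_i:=\lambda^3\Lambda n4^{-i}$.

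### 4.2. Sub-algorithm 1: Forecasters

We call the periods in which a learner acts its *steps*. A *forecaster* $e$ uses the learner's earlier data to propose a price $x_t(e)\in[0,1]$ at step $t$.

A *grid number* is a multiple of $T^{-2}$ in $[-T,T]$. A *grid polynomial* has degree at most $\lambda$ and grid numbers as coefficients. The library $\mathcal E$ contains all forecasters of the following three kinds.

> **Constant.** It always proposes the same grid number in $[0,1]$.
>
> **Curve guess.** Its label consists of grid polynomials $\phi^1,\dots,\phi^M$ and an interval $Q\subseteq[0,1]$ with grid endpoints. Summing over the last $\delta^{-3}$ steps, it computes
> $$\hat S^m=\sum_uX_u^m\Big/\sum_u\phi^m(p_u).$$
> It proposes a minimizer over $x\in Q$ of $\big|\sum_m\hat S^m\,(x\phi^m(x))'\big|$.
>
> **Trend guess.** Its label consists of grid polynomials $\sigma^1,\dots,\sigma^M$, a starting period $t_0$, a degree $d\le\lambda$, and a width $w\in[1/T,1]$ that is a power of two. It divides $[0,1]$ into bins of width $w$. A bin is *filled* if it contains at least $(\delta w)^{-2}$ of the prices posted at steps in $[t_0,t)$.
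>
> For each *chain* of $2d+1$ consecutive filled bins, it finds polynomials $\phi^m$ of degree at most $d$ with
> $$\sum_{u\in[t_0,t):\,p_u\in\text{bin}}\Big(\frac{X_u^m}{\sigma^m(u/T)}-\phi^m(p_u)\Big)=0 \tag{3}$$
> for the first, third, …, last bin of the chain. It minimizes $\big|\sum_m\sigma^m(t/T)\,(x\phi^m(x))'\big|$ over all chains and all $x\in[0,1]$ within $2w$ of the chain, and proposes the minimizing $x$.

A polynomial with zero average in each of $d+1$ separated bins has $d+1$ roots. Hence (3) has exactly one solution. A forecaster whose rule is undefined proposes $0$, and ties go to the smallest price. The library satisfies $\log|\mathcal E|\le C\lambda^2$.

### 4.3. Sub-algorithm 2: The Learner

> Set $\eta=\delta^2/(4M\lambda)$ and $W(e)=1$ for every $e\in\mathcal E$. At each step $t$:
>
> 1. Compute the central price $q_t=\sum_eW(e)x_t(e)\big/\sum_eW(e)$.
> 2. Draw a fair sign $\xi_t$ and post $p_t=(1-\delta)q_t+\delta(1+\xi_t)/2$.
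> 3. Compute $G_t=(2\xi_t/\delta)\,p_t\sum_mX_t^m$.
> 4. Update $W(e)\leftarrow W(e)\big(1+\eta G_t(x_t(e)-q_t)\big)+1$.

The forecasters use confounded data freely. They are judged only through $G_t$, which randomization protects from confounding.

## 5. Performance of the GEA Algorithm

### 5.1. Main Result

**THEOREM 2.** *For all $\alpha\ge2$, $\beta\in[1,\infty]$ and $J<T$, every instance satisfying Assumption 1 has*
$$\mathrm{Regret}^{\mathrm{GEA}}(T)\le C(\log T)^{18}\,\Phi.$$

Theorems 1 and 2 determine the minimax exponent. For fixed $J$, some values are:

| | $1\le\beta\le\alpha$ | $\beta=2\alpha$ | Linear trends |
|---|---|---|---|
| $\alpha=2$ | $3/5$ | $3/5$ | $3/5$ |
| $\alpha=5/2$ | $4/7$ | $7/13$ | $1/2$ |
| $\alpha=3$ | $5/9$ | $9/17$ | $1/2$ |

Beyond Lipschitz continuity, smoothness of the trends does not lower the exponent until it exceeds the smoothness of the curves. The case $\beta=\infty$ gives the following result for the market evolution of CWX.

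**COROLLARY 1.** *With piecewise-linear market sizes and $J$ change-points of either order, the minimax regret is $\sqrt{(J+1)T}+T^{3/(2\alpha+1)}$ up to logarithmic factors. For fixed $J$, it is $\tilde O(\sqrt T)$ if and only if $\alpha\ge5/2$.*

### 5.2. Performance Analysis

The proof has four steps. A *stretch* is a set of consecutive steps of a learner.

**Step 1: The learner competes with every forecaster on every stretch.**

**LEMMA 1.** *Run Sub-algorithm 2 for at most $T$ steps, with any $\delta\in(0,1]$ and any finite library. With probability at least $1-T^{-4}$, every stretch $I$ and every forecaster $e$ satisfy*
$$\sum_{t\in I}(q_t-p_t^*)^2\le C\sum_{t\in I}\big[(x_t(e)-p_t^*)^2+\delta^2\big]+\frac{C\lambda\log(|\mathcal E|T)}{\delta^2}.$$

**Step 2: A learner whose experiments are large enough is accurate.** Define
$$\delta_*=\max\Big\{(\lambda^5/n)^{\frac{\alpha-1}{2\alpha+1}},\ n^{-\frac1{4+\chi}}\Big\}.$$
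Let $\bar p_r$ be the optimal price in the first period of cycle $r$. Let $J_b$ be the number of change-points in block $b$.

**LEMMA 2.** *If $2^{-j}\ge\delta_*$, then with probability at least $1-T^{-3}$, a level-$j$ learner run on a level-$j$ block $b$ satisfies*
$$\sum_{r\in b}(q_{j,r}-\bar p_r)^2\le\Lambda4^j(1+J_b). \tag{4}$$

The difficulty is a circularity. A trend guess is accurate only if the posted prices have followed the optimum, and they follow it only if some forecaster is accurate. We break the circle by using Lemma 1 twice. On short stretches, comparison with constants shows that the prices follow the optimum well enough to fill the bins. On long stretches, comparison with the correct trend guess then gives much finer accuracy.

**Step 3: The audits find the right experiment size.** If $J\ge n$, Theorem 2 is trivial. Otherwise, let $j_*$ be the largest integer with $2^{-j_*}\ge\delta_*$ and $16^{j_*}(J+1)\le n$. Then
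$$V:=n4^{-j_*}\le4\max\big\{n\delta_*^2,\sqrt{n(J+1)}\big\}\le C\lambda^5\Phi. \tag{5}$$

Learners share neither slots nor data. We may therefore generate in advance an independent run for every level and every starting cycle. The activation coins only decide which runs take place. Let $\mathcal G$ be the event that (4) holds for all runs of levels $j\le j_*$. There are at most $T$ runs, so $\mathbb P(\mathcal G)\ge1-T^{-2}$.

Define the cost of phase $i$ by
$$\mathcal C_i=\sum_{r\text{ in phase }i}\ \sum_{j\text{ active in }r}\big[(q_{j,r}-\bar p_r)^2+4^{-j}\big].$$

**LEMMA 3.** *Condition on any realization of the runs in $\mathcal G$ and on the history before phase $i$.*

1. *If $i\le j_*$, then $\mathsf E\,\mathcal C_i\le3K\Lambda n4^{-i}$, and the audit ends the phase with probability at most $1/8$.*
2. *If $i>j_*$, then $\mathsf E\,\mathcal C_i\le CK\lambda^3\Lambda V$.*

**Step 4: Complete the proof of Theorem 2.** On $\mathcal G$, a phase $i\le j_*$ is reached with probability at most $8^{i-j_*}$. These phases therefore have total expected cost at most $6K\Lambda V$. There are at most $K$ other phases, so
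$$\mathsf E\Big[\sum_i\mathcal C_i\,\Big|\,\mathcal G\Big]\le CK^2\lambda^3\Lambda V.$$

Consider a cycle with no change-point. By (1) and (2), each of its periods loses at most $C[(q_{j,r}-\bar p_r)^2+4^{-j}]$ for some active level $j$. The other cycles, the leftover periods and the event $\mathcal G^c$ together lose at most $CK(J+1)$. Hence
$$\mathrm{Regret}^{\mathrm{GEA}}(T)\le CK^3\lambda^3\Lambda V+CK(J+1)\le C\lambda^{18}\Phi,$$
by (5) and $K\le C\lambda$. **Q.E.D.**

## 6. Extensions

### 6.1. Rough Trends

**THEOREM 3.** *Let $0<\beta<1$ and $J=0$. A policy that knows $(\alpha,\beta,L)$ has regret at most $C(\log T)^2\Phi$.*

Thus, without change-points, $\Phi$ is the minimax rate for every $\beta>0$. In particular, a trend that is only $1/2$-Hölder has the same exponent as one that is as smooth as the demand curves.

### 6.2. Additive Trends

Consider one market with sale probability $S_t+\theta_t(p)\in[0,1]$. This is the additive form of den Boer (2015), with the price response now unknown.

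**COROLLARY 2.** *Under Assumption 1(b) and (c), with $g_t(p)=p(S_t+\theta_t(p))$, Theorems 1–3 hold for the additive model, once the forecasters remove a factor by subtraction instead of division.*

## 7. Concluding Remarks

An evolving market forces the firm to learn its demand curves at many prices, and it also supplies price variation with which to learn them. Experiments are needed only for the simpler of the trend and the curve. This determines the minimax regret, and the firm need not know which factor is the simpler one.

Our results have three limitations. They rely on strong concavity. GEA is designed to establish the rate: its library has $\exp(O(\log^2T))$ members, and we have not optimized the logarithmic factor. Finally, we do not know whether adaptation remains possible when $\beta<1$.

## References

Auer P, Gajane P, Ortner R (2019) Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.

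Besbes O, Gur Y, Zeevi A (2015) Non-stationary stochastic optimization. *Operations Research* 63(5).

Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Operations Research* 60(4).

Cesa-Bianchi N, Mansour Y, Stoltz G (2007) Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.

Chai J, Duan Y, Fan J, Wang K (2026) Optimal semiparametric dynamic pricing with feature diversity. arXiv:2605.04207.

Chen Y, Wen Z, Xie Y. Dynamic pricing in an evolving and unknown marketplace. Manuscript.

den Boer AV (2015) Tracking the market: Dynamic pricing and learning in a changing environment. *European Journal of Operational Research* 247(3).

Flaxman AD, Kalai AT, McMahan HB (2005) Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*.

Gur Y, Momeni A, Wager S (2022) Smoothness-adaptive contextual bandits. *Operations Research* 70(6).

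Herbster M, Warmuth MK (1998) Tracking the best expert. *Machine Learning* 32.

Jia S, Xie Q, Kallus N, Frazier PI (2023) Smooth non-stationary bandits. arXiv:2301.12366.

Jiang F, Zhao Z (2026) On non-stationary dynamic pricing: Adaptivity and optimality. arXiv:2607.24115.

Kallus N, Puli AM, Shalit U (2018) Removing hidden confounding by experimental grounding. *NeurIPS*.

Keskin NB, Zeevi A (2017) Chasing demand: Learning and earning in a changing environment. *Mathematics of Operations Research* 42(2).

Kolmogorov AN, Tikhomirov VM (1961) ε-entropy and ε-capacity of sets in functional spaces. *AMS Translations, Series 2*, 17.

Lepski OV (1991) On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35(3).

Locatelli A, Carpentier A (2018) Adaptivity to smoothness in X-armed bandits. *COLT*.

Manegueu AG, Carpentier A, Yu Y (2021) Generalized non-stationary bandits. arXiv:2102.00725.

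Suk J (2024) Adaptive smooth non-stationary bandits. arXiv:2407.08654.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer).

Wang Y (2025) On adaptivity in nonstationary stochastic optimization with bandit feedback. *Operations Research* 73.

Wei CY, Luo H (2021) Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*.

Yang X, Xu F, Hu JQ, Hu J (2026) Nonparametric learning and earning with one-point feedback under nonstationarity. arXiv:2605.21263.

## Appendix A: Proofs for §3

**The baseline.** For a speed $v\in[0,1]$, let
$$S^1(s)=\frac{1+vs}4,\quad\theta^1(p)=\frac12-\frac{5p}{16},\qquad S^m=\frac12,\quad\theta^m(p)=\frac12-\frac{5p}{12}\quad(m\ge2).$$
This instance satisfies Assumption 1 with slack. Its optimal price is $p_t^0=P(vt/T)$, where
$$P(y)=\frac{(1+y)/4+(M-1)/2}{5(1+y)/16+5(M-1)/6}.$$
On $[0,1]$, the function $P$ is smooth, takes values in $(3/5,4/5)$, and has $P'\asymp1$.

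For $\omega\in\{-1,1\}^N$, multiply the sale probability on market 1 by $e^{H}$, where $H=\sum_i\omega_iH_i(p,t)$. Write $f(p)=p\theta^1(p)$. The perturbed revenue satisfies
$$g_{\omega,t}'(p_t^0)=S^1_t\big[(e^H-1)f'+e^Hf\,\partial_pH\big]\Big|_{p=p_t^0}, \tag{6}$$
and $f(p_t^0),f'(p_t^0)\ge c$. The next lemma is a form of Assouad's method (Tsybakov 2009).

**LEMMA 4.** *Suppose all $2^N$ instances satisfy Assumption 1, and the following hold with constants independent of $c_0$.*

1. *$|g'_{\omega,t}(p_t^0)|\le C\epsilon$ for all $\omega$ and $t$.*
2. *There are disjoint sets $\mathcal T_i$, each of at least $cT/N$ periods, on which $\omega_i\,g'_{\omega,t}(p_t^0)\ge c\epsilon$.*
3. *$|H|\le Cc_0$ and $\sum_iH_i(p,t)^2\le Cc_0^2\,(N/T)\big(1+(p-p_t^0)^2/\epsilon^2\big)$.*

*If $c_0$ is a small enough constant, every policy has regret at least $cT\epsilon^2$ on one of the instances.*

*Proof of Lemma 4.* Let $\omega$ be uniform, and let $R=\mathsf E\sum_t(p_t-p_{\omega,t}^*)^2$. By (1), it suffices to show $R\ge cT\epsilon^2$, so we may assume $R\le T\epsilon^2$. Condition 1 and (1) then give $\mathsf E\sum_t(p_t-p_t^0)^2\le CT\epsilon^2$.

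Let $\omega^i$ be $\omega$ with coordinate $i$ flipped. Sale probabilities are bounded away from $0$ and $1$, so the chain rule gives
$$\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^i})\le C\,\mathsf E_\omega\sum_tH_i(p_t,t)^2.$$
By Condition 3, the average over $i$ and $\omega$ is at most $Cc_0^2$. Let $\Delta_i$ be the total variation distance between $\mathbb P_\omega$ and $\mathbb P_{\omega^i}$, averaged over $\omega$. For small $c_0$, the inequalities of Pinsker and Jensen give $\sum_i\Delta_i\le N/2$.

For $t\in\mathcal T_i$, the event $\omega_i(p_t-p_t^0)\le0$ has probability at least $(1-\Delta_i)/2$. On this event $|p_t-p^*_{\omega,t}|\ge c\epsilon$, by Condition 2 and (1). Summing over $t$ and $i$ gives $R\ge cT\epsilon^2$. **Q.E.D.**

*Proof of Theorem 1.* Fix a smooth $\psi$ supported in $(-1/2,1/2)$ with $\psi(y)=y$ on $[-1/4,1/4]$. When $v>0$, divide $[P(0),P(v)]$ into $N$ equal cells, with centers $z_i$ and width $w\asymp v/N$. Put
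$$h_i(p)=\epsilon w\,\psi\big((p-z_i)/w\big),\qquad h=\sum_i\omega_ih_i.$$
For each integer $l\ge0$, the $l$th derivative of $h$ is $O(\epsilon w^{1-l})$, and that of $s\mapsto h(P(vs))$ is $O(\epsilon wN^l)$. Interpolating between integers gives, for finite $\beta$,
$$\|h\|_\alpha\le C\epsilon w^{1-\alpha},\qquad\|h(P(v\,\cdot))\|_\beta\le C\epsilon wN^\beta. \tag{7}$$

In each construction below, $H$ is, on every segment, a function of $p$ with $\|\cdot\|_\alpha\le Cc_0$ plus a function of $t/T$ with $\|\cdot\|_\beta\le Cc_0$. Since $\alpha\ge2$, the change in $g_t'$ has sup norm and Lipschitz constant $O(c_0)$. Hence Assumption 1 holds for small $c_0$. The first two constructions leave the sizes linear, and they suffice when $\beta=\infty$.

*First term.* Take $v=0$, $N=J+1$ segments $\mathcal T_i$ of nearly equal length, and $\epsilon=c_0(N/T)^{1/4}$. Let
$$H_i=\epsilon(p-p_t^0)\,\mathbf 1\{t\in\mathcal T_i\}.$$
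Conditions 1 and 2 follow from (6). Condition 3 follows from $\epsilon^4=c_0^4N/T$. Here $T\epsilon^2\asymp\sqrt{(J+1)T}$.

*Second term.* Take $v=1$, $N=\lceil T^{1/(2\alpha+1)}\rceil$, $\epsilon=c_0N^{1-\alpha}$ and $H_i=h_i(p)$. The norm bound follows from (7). Let $\mathcal T_i$ be the periods in which $p_t^0$ lies in the middle half of cell $i$. There $\partial_pH=\omega_i\epsilon$ at $p_t^0$. Everywhere, $|\partial_pH|\le C\epsilon$ and $|H|\le C\epsilon/N$. So (6) gives Conditions 1 and 2. Also $\sum_iH_i^2\le Cc_0^2N^{-2\alpha}\le Cc_0^2N/T$. Here $T\epsilon^2\asymp T^{3/(2\alpha+1)}$.

*Third term.* Take
$$N=\lceil T^{\chi/(4+\chi)}\rceil,\qquad v=N^{1-\gamma/\alpha},\qquad\epsilon=c_0N^{-1/\chi},\qquad H_i=h_i(p)-h_i(p_t^0).$$
Then $w\asymp N^{-\gamma/\alpha}$. Since $1/\chi=\gamma-\gamma/\alpha$, the two norms in (7) are at most $Cc_0$ and $Cc_0N^{\beta-\gamma}\le Cc_0$.

Define $\mathcal T_i$ as for the second term. Now $H=0$ at $p_t^0$, so (6) gives Conditions 1 and 2. At any $(p,t)$, at most two of the $H_i$ are nonzero, and $|H_i|\le C\epsilon|p-p_t^0|$. Together with $\epsilon^4\le c_0^4N/T$, this gives Condition 3. Here $T\epsilon^2\asymp T^{(2+\chi)/(4+\chi)}$.

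*Fourth term.* Take $v=0$, $N=\lceil T^{1/(2\beta+1)}\rceil$, $\epsilon=c_0N^{-\beta}$ and $H_i=\epsilon\,\psi'(Nt/T-i+1/2)$. Then $\|H\|_\beta\le Cc_0$. Let $\mathcal T_i$ be the periods with $|Nt/T-i+1/2|\le1/4$, where $H=\omega_i\epsilon$. Conditions 1 and 2 follow from (6), and $\sum_iH_i^2\le C\epsilon^2\le Cc_0^2N/T$. Here $T\epsilon^2\asymp T^{1/(2\beta+1)}$.

Applying Lemma 4 to the construction for the largest term proves the theorem. **Q.E.D.**

## Appendix B: Proofs for §5

*Proof of Lemma 1.* Fix $e$, and write $x_t=x_t(e)$ and $z_t=\eta G_t(x_t-q_t)$. Since $|G_t|\le2M/\delta$,
$$z_t^2\le v_t:=\frac{\delta^2(x_t-q_t)^2}{4\lambda^2}\le\frac14.$$
By the definition of $q_t$, each update increases $\sum_eW(e)$ by exactly $|\mathcal E|$. Every weight is at least $1$ at all times. Therefore $\prod_{t\in I}(1+z_t)\le|\mathcal E|(T+1)$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we get
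$$\sum_Iz_t\le\sum_Iv_t+\log\big(|\mathcal E|(T+1)\big).$$

Let $\bar z_t$ and $\bar G_t$ be the conditional means given the earlier steps. The quantity $v_t$ is known before step $t$. By Hoeffding's lemma, $\exp\sum_I(\bar z_t-z_t-v_t/2)$ has mean at most $1$. Markov's inequality and a union bound show that, with probability at least $1-T^{-4}$, all $I$ and $e$ satisfy
$$\sum_I(\bar z_t-z_t)\le\tfrac12\sum_Iv_t+\log(|\mathcal E|T^6).$$
Adding the last two displays and dividing by $\eta$ gives
$$\sum_I\bar G_t(x_t-q_t)\le\frac{3M}{2\lambda}\sum_I(x_t-q_t)^2+\frac{C\lambda\log(|\mathcal E|T)}{\delta^2}. \tag{8}$$

The mean $\bar G_t$ is the difference quotient of $g_t$ over an interval of length $\delta$ that contains $q_t$. So $\bar G_t=g_t'(q_t)+O(\delta)$. Put $a=p_t^*-q_t$ and $a'=x_t-p_t^*$. By (1),
$$\bar G_t(x_t-q_t)\ge\frac{a^2}L-C|a||a'|-C\delta(|a|+|a'|)\ge\frac{a^2}{2L}-C(a'^2+\delta^2).$$
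Insert this in (8) and use $(x_t-q_t)^2\le2a^2+2a'^2$. For large $T$ we have $3M/\lambda\le1/(4L)$, and the claim follows. **Q.E.D.**

*Proof of Lemma 2.* Let $\delta=2^{-j}$ and $d=\lceil\alpha\rceil-1$. Let $w$ be the power of two with $\frac12\delta^{1/(\alpha-1)}<w\le\delta^{1/(\alpha-1)}$. The learner has at most $\delta^{-4}$ steps, and consecutive steps are at most $1/n$ apart in rescaled time. From $\delta\ge\delta_*$ and the choice of $w$,
$$\delta^{-4}/n\le\delta^\chi\le1,\qquad nw^3\delta^2\ge\lambda^5/8,\qquad w^{\alpha-1}\le\delta\le2w. \tag{9}$$

Work on the event of Lemma 1. Since $|p_t-q_t|\le\delta$ and $\log|\mathcal E|\le C\lambda^2$, every stretch $I'$ and forecaster $e$ satisfy
$$\sum_{I'}\big[(q_t-p_t^*)^2+(p_t-p_t^*)^2\big]\le C\sum_{I'}(x_t(e)-p_t^*)^2+C\lambda^3\delta^{-2}. \tag{10}$$
If $I'$ has $N$ steps and lies in one segment, a constant forecaster and (2) give
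$$\sum_{I'}\big[(q_t-p_t^*)^2+(p_t-p_t^*)^2\big]\le CN^3/n^2+C\lambda^3\delta^{-2}. \tag{11}$$

The change-points cut the learner's steps into at most $1+J_b$ stretches $I$, each in one segment. It suffices to prove for each of them that
$$\sum_I(q_t-p_t^*)^2\le C\lambda^6\delta^{-2}. \tag{12}$$
Indeed, $p_t^*$ differs from the corresponding $\bar p_r$ by $O(1/n)$ outside at most $J_b$ cycles, and $\Lambda=\lambda^7$ absorbs the constants.

If $\delta\ge n^{-1/5}$, then (11) with $N\le\delta^{-4}$ gives (12). So assume $\delta<n^{-1/5}$. We use three facts.

- **Rounding.** The Taylor polynomials of $\theta^m$ and $S^m$ have bounded degree and coefficients. Rounding them to grid polynomials changes their values and derivatives by $O(T^{-2})$, which is smaller than every error below.
- **Noise.** Each sum of $N$ centered, boundedly weighted sales used below is at most $\lambda\sqrt N$ in absolute value. These sums run over a fixed stretch, or over the first $N$ visits to a fixed bin from a fixed step. Their weights are deterministic, and there are at most $T^C$ of them. By Azuma's inequality, all the bounds hold except with probability $T^Ce^{-c\lambda^2}\le T^{-4}$.
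- **Roots.** Suppose a forecaster's slope estimate is within $\epsilon$ of $g_t'(x)$ at every candidate $x$, and $p_t^*$ is a candidate. Then its proposal has $|g_t'(x_t)|\le2\epsilon$, so $|x_t-p_t^*|\le2L\epsilon$.

Fix a large constant $A\ge2d+3$. Let $I_1$ be the longest initial part of $I$ on which the optimal prices span a length of at most $Aw$. Let $I_2=I\setminus I_1$.

**Part 1: A curve guess handles $I_1$.** Let $N=\delta^{-3}$, so that $N/n\le\delta$ by (9). By (11), the first $N$ steps of $I_1$ contribute at most $C\lambda^3\delta^{-2}$.

Let $Q$ be a grid interval of length at most $(A+1)w$ that contains the optimal prices of $I_1$. Let $\phi^m$ be the rounded degree-$d$ Taylor polynomial of $\theta^m$ at an endpoint of $Q$. On $Q$, both $\phi^m-\theta^m$ and its derivative are $O(\delta)$. Since $\alpha\ge2$, every $u\in I_1$ also satisfies
$$|\phi^m(p_u)-\theta^m(p_u)|\le C\delta+C(p_u-p_u^*)^2.$$

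Take a later step $t\in I_1$, and average over the preceding $N$ steps. By (11), the right side averages to $O(\lambda^3\delta)$. The size $S^m$ moves by $O(\delta)$ over these steps, and the noise averages to $O(\lambda\delta^{3/2})$. Therefore
$$\frac1N\sum_uX_u^m=S_t^m\cdot\frac1N\sum_u\phi^m(p_u)+O(\lambda^3\delta),\qquad\frac1N\sum_u\phi^m(p_u)\ge\frac1{2L}.$$
So $\hat S^m=S_t^m+O(\lambda^3\delta)$, and the slope estimate is within $O(\lambda^3\delta)$ of $g_t'$ on $Q$. The proposal is then within $O(\lambda^3\delta)$ of $p_t^*$. By (10), $I_1$ contributes at most $C\lambda^6\delta^{-2}$.

If $\beta\le\alpha$, then $\delta^\chi\le2w$. By (2) and (9), $I_2$ is then empty for large $A$. From now on let $\beta>\alpha$.

**Part 2: The correct trend guess is accurate on every chain.** Let $t_0$ be the first step of $I$. Let $\sigma^m$ be the rounded Taylor polynomial of $S^m$ at $t_0/T$, of degree $\lceil\beta\rceil-1$. By (9), its error on $I$ is at most
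$$C\delta^{\chi\beta}=C\delta^{\alpha/(\alpha-1)}\le C\delta w.$$
For $\beta=\infty$, round $S^m$ itself; the error is again $O(\delta w)$. Consider the trend guess with label $(\sigma,t_0,d,w)$.

The conditional mean of $X_u^m/\sigma^m(u/T)$ is $\theta^m(p_u)+O(\delta w)$. A filled bin has at least $(\delta w)^{-2}$ observations, so its noise averages to at most $\lambda\delta w$.

Fix a chain, and let $\tilde\theta$ be the degree-$d$ Taylor polynomial of $\theta^m$ at its center. Within $2w$ of the chain, $\tilde\theta-\theta^m$ is $O(\delta w)$ and has derivative $O(\delta)$. By (3), the polynomial $\phi^m-\tilde\theta$ has average $O(\lambda\delta w)$ over the observed prices in each of the $d+1$ chosen bins. By continuity, it equals that average at some point of the bin.

These $d+1$ points are at least $w$ apart and lie in an interval of length $(2d+1)w$. Lagrange interpolation gives, within $2w$ of the chain,
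$$|\phi^m-\theta^m|\le C\lambda\delta w,\qquad|(\phi^m)'-(\theta^m)'|\le C\lambda\delta.$$
Thus, at every step $t\in I$, the slope estimate is within $C\lambda\delta$ of $g_t'$ at every candidate.

**Part 3: For $t\in I_2$, the optimal price is a candidate.** Let $Q_t$ be the smallest interval containing the optimal prices at the steps of $I$ before $t$. The optimum moves by at most $C/n\le w$ per step. Hence $Q_t$ has length at least $(A-1)w$, the price $p_t^*$ is within $w$ of $Q_t$, and $I$ has at least $cwn$ steps before $t$.

Take a bin with center $z\in Q_t$, and let $N=\lceil wn/\lambda\rceil$. At some earlier step of $I$, the optimum was within $C/n$ of $z$. That step lies in a stretch $I'\subseteq I$ of $N$ steps before $t$, and $|p_u^*-z|\le Cw/\lambda$ on $I'$. By (9), $Nw^2\ge\lambda^4\delta^{-2}/8$. So (11) gives
$$\sum_{u\in I'}(p_u-z)^2\le CNw^2/\lambda^2+C\lambda^3\delta^{-2}\le CNw^2/\lambda.$$
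For large $T$, at least $N/2\ge(\delta w)^{-2}$ of these prices therefore lie in the bin.

Thus every bin centered in $Q_t$ is filled. There are at least $A-2\ge2d+1$ such bins, and they are consecutive. Hence $p_t^*$ is within $2w$ of a chain.

By Parts 2 and 3, the trend guess is within $C\lambda\delta$ of $p_t^*$ throughout $I_2$. By (10), $I_2$ contributes at most $C\lambda^3\delta^{-2}$. This proves (12). **Q.E.D.**

*Proof of Lemma 3.* Only the coins of phase $i$ are random. The price $q_{j,r}$ is defined on every level-$j$ block of the phase, whether active or not. For a block $b$ of level $k\le j$, put
$$E_{j,b}=\sum_{r\in b}(q_{j,r}-\bar p_r)^2.$$
For $j\le j_*$, summing (4) over all remaining cycles gives
$$\sum_r(q_{j,r}-\bar p_r)^2\le\Lambda4^j\big(n16^{-j}+1+J\big)\le2\Lambda n4^{-j}. \tag{13}$$
Blocks are active with probability $4^{j-i}$. So each level $j\le\min\{i,j_*\}$ adds at most $3\Lambda n4^{-i}$ to $\mathsf E\,\mathcal C_i$.

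**Part 1.** Let $i\le j_*$. The cost bound has just been shown. For a block $b$ of level $k<j$, (4) gives
$$(D_{j,b}-2\Lambda4^k)^+\le(2E_{j,b}+2E_{k,b}-2\Lambda4^k)^+\le2E_{j,b}+2\Lambda4^kJ_b.$$
Both levels are active on $b$ with probability $4^{k-i}4^{j-i}$. Use (13) and $4^kJ\le n4^{-j}$. The score accumulated up to the end of the horizon has mean at most
$$\sum_{k<j\le i}4^{j-i}\cdot6\Lambda n4^{-j}\le6K^2\Lambda n4^{-i}.$$
By Markov's inequality, it exceeds $B_i$ with probability at most $6K^2/\lambda^3\le1/8$.

**Part 2.** Let $i>j_*$, so that $n4^{-i}\le V$. At each level, the terms $4^{-j}$ add at most $V$ to $\mathsf E\,\mathcal C_i$. It remains to bound the expected squared error of a fixed level $j\in(j_*,i]$ by $C\lambda^3\Lambda V$.

Condition on the coins of level $j$. Start from the level-$j_*$ blocks that lie inside active level-$j$ blocks. Repeatedly split any block $b$ of level $k$ with $E_{j,b}>\lambda^2\Lambda4^k$ into its level-$(k-1)$ blocks. A level-$0$ block has $E_{j,b}\le1$ and is never split.

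List the resulting blocks in time order as $b_1,b_2,\dots$, with levels $k_1,k_2,\dots\le j_*$. The list does not depend on the coins of these blocks. Define
$$y_l=\min\big\{E_{j,b_l},\ (D_{j,b_l}-2\Lambda4^{k_l})^+\big\},\qquad Y_l=4^{i-k_l}\,y_l\,\mathbf 1\{b_l\text{ is active}\}.$$
The $Y_l$ are independent with means $y_l$. Since $16^i\le n$, they satisfy $Y_l\le\lambda^2\Lambda4^i\le B_i$.

Let $\nu$ be the first index with $\sum_{l\le\nu}Y_l>B_i$, or the last index if there is none. The event $\{\nu\ge l\}$ is independent of $Y_l$, so
$$\mathsf E\sum_{l\le\nu}y_l=\mathsf E\sum_{l\le\nu}Y_l\le2B_i. \tag{14}$$
Block $b_l$ adds at least $Y_l$ to $Z$. So after $b_\nu$, either the phase has ended or level $j$ is never active again in it. The squared error of level $j$ in the phase is therefore at most $F:=\sum_{l\le\nu}E_{j,b_l}$.

From $E_{j,b}\le2D_{j,b}+2E_{k,b}$ and (4),
$$E_{j,b_l}\le2y_l+6\Lambda4^{k_l}+2\Lambda4^{k_l}J_{b_l}. \tag{15}$$
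We now bound $\sum_{l\le\nu}4^{k_l}$. The listed blocks of level $j_*$ contribute at most $2V$. Every other listed block is a child of a split block, and the children of a split level-$k$ block contribute at most $4^{k+1}$.

Consider the split level-$k$ blocks that meet $b_1\cup\dots\cup b_\nu$. All but the last are contained in this union, so there are at most $1+F/(\lambda^2\Lambda4^k)$ of them. Since $4^{j_*}\le V$,
$$\sum_{l\le\nu}4^{k_l}\le2V+\sum_{k=1}^{j_*}4^{k+1}\Big(1+\frac F{\lambda^2\Lambda4^k}\Big)\le8V+\frac{4KF}{\lambda^2\Lambda}.$$
Summing (15) and using $4^{j_*}J\le V$ gives
$$F\le2\sum_{l\le\nu}y_l+50\Lambda V+24KF/\lambda^2.$$
For large $T$, the last term is at most $F/2$. By (14), $\mathsf EF\le8B_i+100\Lambda V\le C\lambda^3\Lambda V$. **Q.E.D.**

## Appendix C: Proofs for §6

*Proof of Theorem 3.* Let $\delta=T^{-(\alpha-1)/(4\alpha-3)}$. A ball of $\|\cdot\|_a$ on $[0,1]$ has a sup-norm $\delta$-net of cardinality $\exp(O(\delta^{-1/a}))$ (Kolmogorov and Tikhomirov 1961). Apply this to the derivatives of the admissible curves, with $a=\alpha-1$, and discretize their values at $0$. We obtain $\exp(O(\delta^{-1/(\alpha-1)}))$ admissible curves that approximate every admissible curve, and its derivative, within $C\delta$.

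Run one learner in all $T$ periods. Its library has one curve guess for each $M$-tuple of these curves, with $Q=[0,1]$ and a window of
$$N_t=\min\big\{t-1,\lceil T^{2\beta/(2\beta+1)}\rceil\big\}$$
periods. Consider the tuple that approximates the true curves. By Azuma's inequality, with probability at least $1-T^{-2}$, all $t\ge2$ and all $m$ satisfy
$$|\hat S^m-S_t^m|\le C\big(\delta+(N_t/T)^\beta+\lambda/\sqrt{N_t}\big).$$
By (1), its proposal is within the same order of $p_t^*$. Lemma 1 now bounds the regret by
$$C\big(T\delta^2+\lambda^2T^{1/(2\beta+1)}+\lambda^3+\lambda^2\delta^{-2-1/(\alpha-1)}\big).$$
Here $\chi=1/(\alpha-1)$, so $T\delta^2=\delta^{-2-1/(\alpha-1)}=T^{(2+\chi)/(4+\chi)}$. The bound is at most $C\lambda^2\Phi$. **Q.E.D.**

*Proof of Corollary 2.* For the lower bound, use the baseline $S(s)=(5+vs)/8$ and $\theta(p)=-p/2$, so that $P(y)=(5+y)/8$. Add $H$ to the sale probability. Equation (6) becomes $g'_{\omega,t}(p_t^0)=H+p_t^0\,\partial_pH$, and the same four choices of $H_i$ satisfy Lemma 4.

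For the upper bounds, let a curve guess take $\hat S$ to be the window average of $X_u-\phi(p_u)$, with slope estimate $\hat S+(x\phi(x))'$. Let a trend guess use $X_u-\sigma(u/T)$ in (3), with slope estimate $\sigma(t/T)+(x\phi(x))'$. Equations (1) and (2) still hold. Beyond these, the product form entered only through the bounds on $\hat S-S_t$ and on the conditional mean of the detrended sale. Both now follow by subtraction from the same approximation errors. The remaining arguments are unchanged. **Q.E.D.**
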